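# Multiple Depot Ring Star Problem: Transfer and Composition of Facets, and an Exact Separation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The Multiple Depot Ring-Star Problem (MDRSP) asks for rings through depots and customers, together with an assignment of the remaining customers, at minimum total cost. Sundar and Rathinam obtained facets of its polytope by lifting individual families from the multiple depot traveling salesman polytope. We work with the same polytope, which admits one-customer rings and any number of rings. We prove that every facet of the single-ring polytope on a subset of the customers, nonnegativity constraints aside, gives a facet of the MDRSP polytope by a closed formula. We also prove that each such facet whose standard form has a positive right-hand side can be substituted for any customer in any nontrivial MDRSP facet, and that the result is again a facet. The known sub-tour elimination and 2-matching facets are special cases. The new facets include 2-matching inequalities scaled by a cut, which cannot be obtained by lifting a multiple depot traveling salesman facet. We separate these exactly in polynomial time over the sub-tour relaxation.

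## 1 Introduction

The Multiple Depot Ring-Star Problem (MDRSP) models the design of fiber networks and the collection of sensor data by vehicles [16]. Some customers are placed on rings, each containing one depot, and every other customer is attached to a ring customer or to a depot. The aim is to minimize the total cost of the rings and the attachments.

Two special cases have been studied polyhedrally. Requiring every customer to lie on a ring gives the multiple depot traveling salesman problem (MDTSP), analyzed by Benavent and Martínez [3]. Allowing one depot and one ring gives the *ring-star problem* (RSP), analyzed by Labbé et al. [10]; further inequalities for it appear in [9].

The closest earlier work is that of Sundar and Rathinam [16]. Their Lemma 2 shows that a valid inequality which induces an MDTSP facet also induces an MDRSP facet, provided that a prescribed list of tight solutions exists. They construct this list for the edge nonnegativity, sub-tour elimination, two-customer path elimination and 2-matching inequalities. For the related generalized MDTSP, the same authors [15] use sequential lifting in the manner of [6], where each coefficient is the value of an optimization problem. Both methods start from a facet of the MDTSP polytope and need further work for each family.

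In this article we start from the RSP instead. Let $g\le\rho$ be any nontrivial facet of the RSP polytope on a customer set $C$, written in the standard form of Sec. 3.3. We show that

$$g\le \tfrac{\rho}{2}\,x(\delta(C)),\qquad g\le\rho,\qquad g\le\rho\,x(\delta(C\cup J)\setminus F)$$

all induce facets of the MDRSP polytope (Theorem 1 and Corollary 1). In the second inequality we exclude the facets $\sum_{j\in C}y_{ij}\le1$. In the third, $J$ and $F$ are the customers and depot edges of a path elimination structure outside $C$. Propositions 3 and 5 of [16] are two instances of this statement. We then show that, for $\rho>0$, the facet $g\le\rho$ can be composed with any nontrivial MDRSP facet at any customer (Theorem 2). Finally, we give a polynomial separation algorithm for the 2-matching inequalities of the first type, at points satisfying the sub-tour constraints. It also handles the third type with $|J|=2$ when the path elimination constraints hold (Theorem 3).

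Several ingredients have precedents. The standard form and the shortcut argument adapt the tight triangular form of Naddef and Rinaldi [13]. Facets have been composed for traveling salesman polyhedra [12,13] and, by vertex substitution, for stable set polytopes [4]. Relations among cycle cones, cycle polytopes and the traveling salesman polytope are studied in [1,5]. The uncrossing step in our separation algorithm follows an idea of Goemans and Ramakrishnan [7]; see also [2].

## 2 Problem Description

Let $D$ be a nonempty set of depots, $T$ a set of $u$ customers, and $V=D\cup T$. The edge set $E$ consists of all pairs of distinct vertices that are not both depots. A *ring* $(d,t_1,\dots,t_p)$, $p\ge1$, is a closed walk through one depot and $p$ distinct customers. For $p=1$ it uses the edge $(d,t_1)$ twice.

A *solution* consists of rings with disjoint customer sets and an assignment of every unvisited customer to a visited customer or a depot. As in the integer program of [16], the number of rings is unrestricted and may be zero.

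## 3 Mathematical Formulation

Let $x_e$ count the uses of edge $e$. For $i\in T$ and $j\in V$, let $y_{ij}=1$ if $i$ is assigned to $j$, where $y_{ii}=1$ means that $i$ is visited. We omit the assignment variables of the depots, which are constant.

We write $\gamma(S)$ for the edges inside $S$, $\delta(S)$ for those leaving $S$, and $(A:B)$ for those between $A$ and $B$. We put $x(E')=\sum_{e\in E'}x_e$ and $y(i,S)=\sum_{j\in S}y_{ij}$. Every solution satisfies

$$x(\delta(i))=2y_{ii}\qquad \forall i\in T, \tag{1}$$

$$y(i,V)=1\qquad\forall i\in T, \tag{2}$$

$$x(\delta(S))\ge 2y(i,S)\qquad\forall S\subseteq T,\ i\in S. \tag{3}$$

Let $P$ be the convex hull of the solutions. The integer program of [16] also admits paths between two depots through a single customer. Such a path is the midpoint of two rings, so $P$ is the polytope studied there. The MDTSP polytope $Q$ is the face of $P$ on which all $y_{ii}=1$.

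Two affine functions are *equivalent* if they differ by a linear combination of the equations (1) and (2). A facet of $P$ is *nontrivial* if it lies in none of the hyperplanes $x_e=0$ and $y_{ij}=0$ with $i\ne j$.

### 3.1 Path elimination constraints

A *gate system* $(J,F)$ consists of a set $J\subseteq T$ with $|J|\ge2$ and an edge set $F=\bigcup_{j\in J}(D_j:\{j\})$, where $(D_j)_{j\in J}$ is a partition of $D$ into nonempty sets. No ring uses edges of $F$ at two different customers. By (1), the path elimination constraints of [16] can be written, with $J=\{j,k\}$, as

$$x(\delta(J)\setminus F)\ge x_{jk}, \tag{4}$$

$$x(\delta(S\cup J)\setminus F)\ge y(i,S)\qquad\forall S\subseteq T\setminus J,\ i\in S. \tag{5}$$

Inequality (4) induces a facet of $P$ [16, Prop. 4].

### 3.2 Additional valid inequalities

Let $H\subseteq T$ be a handle. Let $\mathcal T\subseteq\delta(H)\cap\gamma(T)$ be a set of pairwise disjoint edges, called teeth, with $|\mathcal T|\ge3$ odd. The 2-matching inequality is

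$$g_{H,\mathcal T}:=x(\gamma(H))+x(\mathcal T)-\sum_{i\in H}y_{ii}\le\frac{|\mathcal T|-1}{2}. \tag{6}$$

For distinct customers $i,j,k\in S\subseteq T$, the odd-hole inequalities of [10,16] are

$$y_{ij}+y_{jk}+y_{ki}\le1,\qquad y_{ij}+y_{jk}+y_{ki}\le\tfrac12x(\delta(S)). \tag{7}$$

### 3.3 The ring-star polytope of a customer set

Let $C\subseteq T$. The *trace* of a solution on $C$ is its restriction to the variables $x_e$, $e\in\gamma(C)$, and $y_{cc'}$, $c,c'\in C$. A trace consists of disjoint paths in $C$, possibly single vertices, and assignments of some other customers of $C$ to vertices of these paths. Customers with $y(c,C)=0$ are called *free*. Define

$$\kappa=\sum_{c\in C}y_{cc}-x(\gamma(C)),\qquad \xi_c=2y_{cc}-x(\{c\}:C\setminus\{c\}).$$

Then $\kappa$ counts the paths and $\xi_c$ counts the path ends at $c$. By (1), $\kappa$ is equivalent to $\frac12x(\delta(C))$.

A trace with exactly one path is a *ring-star on $C$*. Closing the path through a root and assigning the free customers to the root identifies it with an RSP solution. The root edges then have values $\xi_c$. For $|C|\ge2$, the RSP polytope $R(C)$ is the convex hull of the ring-stars on $C$. Like $P$, it admits one-customer rings.

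Ring-stars on one or two visited customers linearly span the space of trace variables. Hence $R(C)$ has affine hull $\{\kappa=1\}$ and dimension $\binom{|C|}2+|C|^2-1$.

A facet of $R(C)$ is *nontrivial* if it lies in none of the hyperplanes $x_e=0$, $\xi_c=0$ and $y_{cc'}=0$ with $c\ne c'$. By adding a multiple of $\kappa=1$, any facet can be put in *standard form* $g\le\rho$, where $g$ is linear and its smallest edge coefficient is zero. The tight ring-stars span a linear hyperplane, so:

$(*)$ A linear form vanishing on all tight ring-stars is a multiple of $\rho\kappa-g$. An affine function vanishing on them is a linear combination of $\rho\kappa-g$ and $\kappa-1$.

## 4 Polyhedral Analysis

Fix a depot $r$. We use two results of Grötschel and Padberg [8] on the symmetric traveling salesman polytope with $N$ vertices. Its dimension is $N(N-3)/2$ for $N\ge3$. For $N\ge6$, a 2-matching inequality with an odd number, at least three, of disjoint teeth induces a facet. In particular, the Hamiltonian paths of $C$ span a face of $R(C)$ of dimension $\binom{|C|}2-1$.

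### 4.1 Transfer of ring-star facets

**Lemma 1** *Let $g\le\rho$ be a nontrivial facet of $R(C)$ in standard form.*

1. *We have $\rho\ge0$. Every trace satisfies $g\le\rho\kappa$ and $g\le\rho$, and some trace has $\kappa=2$ and $g=\rho$.*
2. *The vectors $\xi$ of the tight ring-stars span $\mathbb R^C$.*
3. *A tight ring-star stays tight when a free customer is assigned to a vertex of its path.*

*Proof* A trace is the sum of $\kappa$ ring-stars, so $g\le\rho\kappa$. By nontriviality, some tight ring-star uses an edge of coefficient zero. Deleting that edge gives a trace with $\kappa=2$ and $g=\rho$. Thus $\rho\le2\rho$, so $\rho\ge0$. Joining the paths of a nonzero trace into one path does not decrease $g$, and the zero trace has $g=0$. Hence $g\le\rho$ on all traces.

Suppose that $\sum_c\theta_c\xi_c$ vanishes on all tight ring-stars for some $\theta\ne0$. This form is nonzero, so by $(*)$ we may scale it to equal $\rho\kappa-g$. One-customer rings show that $\theta\ge0$. The facet therefore lies in $\xi_c=0$ whenever $\theta_c>0$, a contradiction.

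Finally, let $c\ne c'$. Some tight ring-star has $y_{cc'}=1$, and making $c$ free cannot increase $g$. So the coefficient of $y_{cc'}$ in $g$ is nonnegative, which proves part 3. □

**Lemma 2** *Let $\mathcal X$ be a set of traces on $C$. Suppose that the vectors $\xi$ of the ring-stars in $\mathcal X$ span $\mathbb R^C$, and that every $c\in C$ is free in some member of $\mathcal X$. Then an affine function $\Phi$ that vanishes on all solutions with trace in $\mathcal X$ is equivalent to a function of the trace alone.*

*Proof* Use (1) and (2) to eliminate $x_{ri}$ and $y_{ir}$ from $\Phi$ for all $i\in T$. Extend each member of $\mathcal X$ to a solution by closing its paths through $r$ and assigning all remaining customers to $r$.

Let $c\in C$, $d\in D\setminus\{r\}$, and let $o,o'\in T\setminus C$ be distinct. Each change below preserves the trace. Taken in order, the changes show that the listed variables have coefficient zero.

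- Reassign $o$, or a free $c$, to $d$. This handles $y_{od}$ and $y_{cd}$.
- Add the ring $(r,o)$. This handles $y_{oo}$.
- Having added that ring, move it to $d$, insert $o'$ into it, or assign $o'$ or a free $c$ to $o$. This handles $x_{do}$, $x_{oo'}$, $y_{o'o}$ and $y_{co}$.
- Take a member of $\mathcal X$ with $\xi_c>0$. Assign $o$ to $c$, or insert $o$ between $c$ and $r$. This handles $y_{oc}$ and $x_{co}$.

Outside the trace, only the coefficients $\alpha_{dc}$ of $x_{dc}$ remain. Moving the ring of a ring-star in $\mathcal X$ from $r$ to $d$ gives $\sum_c\alpha_{dc}\xi_c=0$. These vectors $\xi$ span $\mathbb R^C$, so $\alpha_{dc}=0$. □

For $C=\emptyset$ the same proof shows that (1) and (2) describe the affine hull of $P$, as in [16, Corollary 1].

**Theorem 1** *Let $C\subseteq T$ with $|C|\ge2$, and let $g\le\rho$ be a nontrivial facet of $R(C)$ in standard form. Then*

$$g\le\tfrac{\rho}{2}\,x(\delta(C)) \tag{8}$$

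*induces a facet of $P$. If the facet of $R(C)$ is not induced by $y(i,C)\le1$ for any $i\in C$, then*

$$g\le\rho \tag{9}$$

*also induces a facet of $P$.*

*Proof* Both inequalities are valid by Lemma 1. Both are strict at a solution whose trace is a non-tight ring-star.

Let $\Phi$ vanish on the solutions tight for (8). Apply Lemma 2 to the tight ring-stars together with the zero trace. By $(*)$, $\Phi$ is equivalent to $\mu(\rho\kappa-g)+\nu(\kappa-1)$. The zero trace gives $\nu=0$, so (8) induces a facet.

Now let $\Phi$ vanish on the solutions tight for (9). By the additional hypothesis, every customer of $C$ is free in some tight ring-star. Lemma 2 therefore applies to the tight ring-stars alone, and $\Phi$ has the same form as before. The trace with $\kappa=2$ and $g=\rho$ gives $\nu=-\mu\rho$. Thus $\Phi$ is equivalent to $\mu(\rho-g)$. □

The next proposition gives a converse and compares (8) with lifting from $Q$.

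**Proposition 1** *Let $C\subseteq T$ with $|C|\ge2$.*

1. *If $h$ is a linear form in the trace variables and $h\ge0$ induces a facet of $P$, then it induces a facet of $R(C)$.*

*Suppose further that $g\le\rho$ is as in Theorem 1, that $\rho>0$, and that the facet is not induced by any $y(i,C)\le1$.*

2. *Exactly two facets of $P$ contain all solutions whose trace is a tight ring-star, namely (8) and (9).*
3. *The facet (8) meets $Q$ in a face of dimension at most $\dim Q-2$. It is therefore not a lifting of any facet of $Q$.*

*Proof* 1. The form $h$ is nonnegative on ring-stars, so every trace with $h=0$ is a sum of ring-stars with $h=0$. If those ring-stars did not span a hyperplane, a form independent of $h$ would vanish on the facet of $P$. This is impossible because the traces span their space.

2. As in the proof of Theorem 1, a valid inequality that is tight at these solutions is equivalent to $\mu(\rho\kappa-g)+\nu(\rho-g)\ge0$. The zero trace gives $\nu\ge0$, and the trace with $\kappa=2$ and $g=\rho$ gives $\mu\ge0$. Only (8) is tight at the zero trace, so the two facets differ.

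3. On $Q$ we have $\kappa\ge1$ and $g\le\rho$, so equality in (8) forces $\kappa=1$. This equation defines a proper face of $Q$. It remains to find a Hamiltonian path of $C$ with $g<\rho$.

Suppose there is none. The affine hull of the Hamiltonian paths is given by $\kappa=1$, $y_{cc'}=0$ for $c\ne c'$, and $1-y(c,C)=0$. Hence, on $R(C)$,

$$\rho-g=\sum_{c\ne c'}\lambda_{cc'}y_{cc'}+\sum_c\lambda_c\,(1-y(c,C)).$$

Ring-stars with exactly one unvisited customer show that all multipliers are nonnegative. The facet is then trivial or induced by some $y(c,C)\le1$, contrary to the hypotheses. □

*Remark 1* For one depot and $C=T$, part 1 applies to every facet of $P$ that contains the solution without rings.

### 4.2 Composition of facets

Let $P_0$ be the MDRSP polytope with depots $D$, customers $T_0$, vertex set $V_0$ and edge set $E_0$. Let

$$f=\sum_e a_ex_e+\sum_{p,q}b_{pq}y_{pq}+b_0\ge0$$

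induce a nontrivial facet of $P_0$, and fix $v\in T_0$. By adding multiples of (2) and then (1) at $v$, we *normalize $f$ at $v$* so that

$$b_{vv}=0,\qquad \min_{q\ne v}b_{vq}=0.$$

Define

$$\beta=\max\bigl(\{0\}\cup\{a_{pq}-a_{pv}-a_{vq}:(p,q)\in E_0,\ p,q\ne v\}\bigr). \tag{10}$$

**Lemma 3** *We have $a_{dv}\ge0$ for all $d\in D$. The vectors $\eta=(x_{vp})_{p\in V_0\setminus\{v\}}$ of the tight solutions span $\mathbb R^{V_0\setminus\{v\}}$.*

*Proof* Some tight solution has $y_{vd}=1$. Adding the ring $(d,v)$ to it gives $2a_{dv}\ge b_{vd}\ge0$.

Suppose that $\sum_p\theta_px_{vp}$ vanishes on the facet for some $\theta\neq0$. No nonzero combination of (1) and (2) is free of $y$-variables, so this form does not vanish on all of $P_0$. After a change of sign, $\sum_p\theta_px_{vp}\ge0$ is therefore valid and induces the facet.

By nontriviality, $\theta_p<0$ for some $p$. The rings $(d,v)$ show that $p$ is a customer. A ring in which $v$ has neighbors $p$ and $q$ gives $\theta_q\ge-\theta_p>0$ for every $q\ne p$. Now take a tight solution with $y_{pv}=1$. It visits $v$ but not $p$, so the form is positive there, a contradiction. □

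Let $C$ be a set of at least two new customers, let $T=(T_0\setminus\{v\})\cup C$, and fix $i\in C$. For an affine function $h$ of the variables of $P_0$, let $h^C$ be obtained by the substitution

$$x_{vp}\mapsto x(C:\{p\}),\qquad y_{pv}\mapsto y(p,C),\qquad y_{vq}\mapsto y_{iq},\qquad y_{vv}\mapsto y(i,C)\qquad(p,q\ne v).$$

The same formulas map each solution on $T$ to a vector on $T_0$, which we call its *image*.

**Theorem 2** *Let $f\ge0$ induce a nontrivial facet of $P_0$ and be normalized at $v$. Let $g\le1$ be a nontrivial facet of $R(C)$ in standard form. Then, for every $i\in C$,*

$$f^C+\beta\left(\tfrac12x(\delta(C))-g\right)\ge0 \tag{11}$$

*induces a facet of $P$.*

*Proof* We first prove validity. If a solution has $\kappa=0$, then $g=0$ and its image is a solution, so (11) holds.

Otherwise, contract each path of its trace to a copy of $v$. No two copies are adjacent. Remove all copies but one, one at a time. A copy with distinct neighbors $p,q$ is replaced by the edge $(p,q)$, which increases $f$ by at most $\beta$. A copy in a ring $(d,v)$ is deleted together with that ring, which does not increase $f$ by Lemma 3. Assigning $v$ to itself does not increase $f$ either, by the normalization. We obtain a solution on $T_0$, and Lemma 1 gives

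$$0\le f^C+\beta(\kappa-1)\le f^C+\beta(\kappa-g).$$

Next we construct tight solutions. Let $\mathcal B$ be the set of ring-stars with $g=1$ if $\beta>0$, and the set of all ring-stars if $\beta=0$. Let $\mathcal B'$ consist of the members of $\mathcal B$ in which $i$ is not free. By Lemma 1, the same paths occur in $\mathcal B'$ as in $\mathcal B$. They use every edge of $\gamma(C)$, and their vectors $\xi$ span $\mathbb R^C$.

A solution $s$ on $T_0$ extends to $T$ as follows.

- If $s$ assigns $v$ to $q\ne v$, assign $i$ to $q$ and the rest of $C$ to $r$.
- If $s$ visits $v$, *glue* a ring-star $t\in\mathcal B'$ into it. Replace $v$ by the path of $t$, in either direction. Reassign each customer attached to $v$ to any vertex of that path. Keep the assignments of $t$, and assign its free customers to $r$.

In both cases the image is $s$, and the left side of (11) equals $f(s)$. So (11) is not always tight, and tight solutions extend to tight solutions.

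Let $\Phi=\sum\alpha_ex_e+\sum\varphi_{pq}y_{pq}+\varphi_0$ vanish on all solutions tight for (11). We show that it is equivalent to a multiple of the left side of (11).

*Step 1: assignments leaving $C$.* Let $c\in C\setminus\{i\}$ and $q\in V_0\setminus\{v\}$. Extend a tight $s$ with $y_{vq}=1$. Reassigning $c$ from $r$ to $q$ preserves tightness, so $\varphi_{cq}=\varphi_{cr}$. Using (2) at $c$, we make all these coefficients zero.

*Step 2: assignments entering $C$.* Let $p\in T_0\setminus\{v\}$, and let $c,c'\in C$ be distinct. Glue a member of $\mathcal B'$ that uses $(c,c')$ into a tight $s$ with $y_{pv}=1$. We may assign $p$ to either $c$ or $c'$. Hence $\varphi_{pc}$ does not depend on $c$.

*Step 3: edges leaving $C$.* Let $M=(\alpha_{cp})_{c\in C,\,p\in V_0\setminus\{v\}}$. Glue $t\in\mathcal B'$ into a tight $s$ that visits $v$, and average $\Phi$ over the two directions of the path. By Steps 1 and 2,

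$$A(s)+B(t)+\tfrac12\,\xi(t)^{\mathsf T}M\,\eta(s)=0,$$

where $A$ depends only on $s$ and $B$ only on $t$. This holds for all such pairs, so

$$(\xi(t)-\xi(t'))^{\mathsf T}M\,(\eta(s)-\eta(s'))=0.$$

The vectors $\xi(t)$ span their space and have coordinate sum 2. Their differences therefore span the vectors of coordinate sum zero. By Lemma 3 the same is true of the vectors $\eta(s)$. It follows that

$$\alpha_{cp}-\alpha_{c'p}=\alpha_{cq}-\alpha_{c'q}\qquad\text{for all }c,c'\in C,\ p,q\notin C.$$

Adding multiples of (1) at the customers of $C$, we make $\alpha_{cp}$ independent of $c$.

*Step 4: splitting $\Phi$.* Choose $q^*\ne v$ with $b_{vq^*}=0$, and use (2) at $i$ to make $\varphi_{iq^*}=0$. We now have

$$\Phi=\Phi_0^C+\Phi_1,$$

where $\Phi_1$ is a linear form in the trace, and $\Phi_0$ has coefficient zero on $y_{vv}$ and $y_{vq^*}$.

Take a tight $s^*$ with $x_{vq^*}>0$. In $s^*$ the vertex $q^*$ is a depot or a visited customer. We can thus glue any $t\in\mathcal B$ into $s^*$, assigning $i$ to $q^*$ if $i$ is free. The image differs from $s^*$ at most in $y_{vv}$ and $y_{vq^*}$. The glued solution is therefore tight, and $\Phi_1(t)=-\Phi_0(s^*)=:\nu$ for all $t\in\mathcal B$.

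By $(*)$, $\Phi_1=\nu\kappa+\mu'(\kappa-g)$. If $\beta=0$, then $\mu'=0$, since $\mathcal B$ contains all ring-stars. Replace the term $\nu\kappa$ by adding $\frac\nu2x(\delta(v))$ to $\Phi_0$. Now $\Phi_1=\mu'(\kappa-g)$ vanishes on all the extensions constructed above, so $\Phi_0$ vanishes on every tight $s$.

Thus $\Phi_0$ equals $\mu f$ plus a combination of the equations of $P_0$. The coefficient of $y_{vq^*}$ shows that (2) at $v$ has multiplier zero. The coefficient of $y_{vv}$ then shows the same for (1) at $v$. Under the substitution, all other equations become equations of $P$. Hence $\Phi$ is equivalent to

$$\mu f^C+\mu'(\kappa-g).$$

This completes the proof when $\beta=0$.

*Step 5: a solution that enters $C$ twice.* Let $\beta>0$, let $(p,q)$ attain the maximum in (10), and let $s$ be tight with $x_{pq}>0$. Then $s$ visits $v$, since otherwise inserting $v$ between $p$ and $q$ would give $f\le-\beta$.

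Take $t\in\mathcal B'$ using an edge whose coefficient in $g$ is zero, and delete this edge. Glue as before, putting one of the two resulting paths in place of $v$ and the other in place of one copy of $(p,q)$. This solution has $f^C=-\beta$ and $\kappa-g=1$, so it is tight. Therefore $\mu'=\mu\beta$, as required. □

We apply Theorem 2 to path elimination. It suffices to treat a single customer $v$ in addition to the gates.

**Lemma 4** *Let $(J,F)$ be a gate system on $T_0$, and let $v\in T_0\setminus J$. Then*

$$f=x(\delta(J\cup\{v\})\setminus F)-\tfrac12x(\delta(v))\ge0$$

*induces a nontrivial facet of $P_0$.*

*Proof* If $v$ is visited, consider the maximal path of its ring that lies in $J\cup\{v\}$ and contains $v$. The two edges leaving this path cannot both belong to $F$. So $f\ge0$ is valid. The ring $(r,v)$ has $f=1$.

Let $j,j'\in J$ be distinct, $d\in D_j$ and $d'\in D$. Let $o,o'$ be distinct customers outside $J\cup\{v\}$. Whatever its assignments, a solution is tight if it has no ring or its only ring is one of

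$$(d',o),\ \ (d',o,o'),\ \ (d,j),\ \ (d,j,v),\ \ (d,j,j',v),\ \ (d,j,v,o),\ \ (d,j,v,j'),\ \ (d,j,v,j',o).$$

Let $\Phi$ vanish on these solutions, and eliminate all $y_{pp}$ and $y_{pr}$ from it. For any distinct customers $p,q$, some listed ring visits $q$ but not $p$. Reassigning customers shows that $\Phi$ has no $y$-terms. The solution without rings then gives $\Phi=\sum\alpha_ex_e$.

The first three rings give $\alpha_{d'o}=\alpha_{oo'}=\alpha_{dj}=0$. The next two give $\alpha_{dv}=-\alpha_{jv}$ and $\alpha_{jj'}=\alpha_{jv}-\alpha_{j'v}$. Exchanging $j$ and $j'$ shows that $\alpha_{jj'}=0$ and that $\alpha_{jv}=-\mu$ is independent of $j$. The last three rings give $\alpha_{vo}=\mu$ and $\alpha_{dj'}=\alpha_{j'o}=2\mu$. Thus $\Phi=2\mu f$.

Every edge and every assignment occurs in a listed solution, so the facet is nontrivial. □

**Corollary 1** *Let $C\subseteq T$ with $|C|\ge2$, and let $g\le\rho$ be a nontrivial facet of $R(C)$ in standard form. For every gate system $(J,F)$ with $J\cap C=\emptyset$,*

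$$g\le\rho\,x(\delta(C\cup J)\setminus F) \tag{12}$$

*induces a facet of $P$.*

*Proof* For $\rho=0$ this is Theorem 1. Otherwise, scale to $\rho=1$. The function $f$ of Lemma 4 is normalized at $v$. The quantity $a_{pq}-a_{pv}-a_{vq}$ equals 1 if $p,q\in J$, is at most 1 if exactly one of them lies in $J$, and equals $-1$ otherwise. Hence $\beta=1$, and (11) becomes (12). □

*Remark 2* The nontrivial facet (4) has $\beta=2$ at $j$, attained by an edge from $D_j$ to $k$. Let $g\le1$ be as in Theorem 2, let $k\in T\setminus C$ and $\emptyset\ne D'\subsetneq D$, and put $F=(D':C)\cup(\{k\}:D\setminus D')$. Theorem 2 extends (4) to the facets

$$x(\delta(C\cup\{k\})\setminus F)+x(\delta(C))\ge x(C:\{k\})+2g .$$

### 4.3 Explicit classes of facets

For a customer set $K$, let $L(K)$ be the convex hull of the vectors $y\in\{0,1\}^{K\times K}$ with $y(i,K)\le1$ and $y_{ij}\le y_{jj}$ for all $i,j\in K$. This full-dimensional polytope describes the assignment sub-problem.

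The first two families below are familiar from the RSP [10]. We include proofs because $R(C)$ admits one-customer rings.

**Proposition 2** *Each of the following is a nontrivial facet of $R(C)$ in standard form:*

1. *$y(i,C)\le1$, for $i\in C$ and $|C|\ge2$;*
2. *the 2-matching inequality (6), for $H\subseteq C$ and $\mathcal T\subseteq\gamma(C)$;*
3. *any facet $g\le1$ of $L(K)$ other than $y(i,K)\le1$, where $K\subsetneq C$ and $|K|\ge2$, provided that for all $j,k\in K$ some tight vertex has $y_{jj}=y_{kk}=1$.*

*Proof* In each case the smallest edge coefficient is zero, and $\rho\kappa-g$ is not a multiple of any $x_e$, $\xi_c$ or $y_{cc'}$. Validity is clear in cases 1 and 3, and is [16, Prop. 1] in case 2. It remains to check dimensions.

Call a ring-star *of type $(c,j)$* if $c$ is its only unvisited customer and $c$ is assigned to $j$, where $j$ may be the root. There are $|C|^2$ types. Starting from any nonempty set of Hamiltonian paths, each additional type raises the affine dimension by one.

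In case 1, all Hamiltonian paths and all types but one are tight. This gives dimension $\dim R(C)-1$.

In case 2, the tight Hamiltonian paths have dimension $\binom{|C|}2-2$ by [8]. Given $c$, choose $|\mathcal T|-1$ teeth that avoid $c$. This number is even and positive, so some ring through the root and $C\setminus\{c\}$ crosses $\delta(H)$ in exactly these teeth. Such a ring is tight. Every type thus occurs, and the dimension is again $\dim R(C)-1$.

In case 3, let an affine function $\Phi$ vanish on the tight ring-stars. Take a tight vertex of $L(K)$, and let $U\neq\emptyset$ be its set of visited customers. It extends to a tight ring-star using any path on $U\cup W$, for any $W\subseteq C\setminus K$.

Exchanging the last two vertices of such a path shows that adjacent edges inside $U\cup(C\setminus K)$ have equal coefficients in $\Phi$. Any two customers of $K$ lie in a common $U$, and $C\setminus K\ne\emptyset$. Hence all edges have the same coefficient, which we make zero using $\kappa=1$.

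Let $o\in C\setminus K$. Adding $o$ to the path, or assigning it to a visited customer, shows that all $y_{oc}$, $c\in C$, have coefficient zero. Each $j\in K$ has $y(j,K)=0$ at some tight vertex and can then be assigned to a visited $o$. So $y_{jo}$ has coefficient zero too. Thus $\Phi$ involves only the variables of $L(K)$, and it is a multiple of $1-g$. □

Case 3 includes $y_{12}+y_{23}+y_{31}\le1$ for $K=\{1,2,3\}$. Writing $e_{ij}$ for the unit vectors, the points $e_{12}+e_{22}$, $e_{12}+e_{22}+e_{33}$, $e_{12}+e_{22}+e_{32}$ and their cyclic shifts are tight. They span $\mathbb R^{K\times K}$ and meet the condition on pairs. Table 1 lists the facets of $P$ obtained from these three examples.

| Facet of $R(C)$ | Inequality (9) | Inequality (8) | Inequality (12) |
|---|---|---|---|
| $y(i,C)\le1$ | excluded | (3); Prop. 3 of [16] | (5), for any gate system |
| odd hole, at least four customers in $C$ | first part of (7) | second part of (7) | new |
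| 2-matching | (6); Prop. 5 of [16] | new | new |

**Table 1** Special cases of Theorem 1 and Corollary 1. Inequalities (5) and (7) appear in [16] as valid inequalities. An analogue of (5) is shown in [15] to induce a facet for the generalized MDTSP.

## 5 Separation Algorithms

We consider the two new classes in the last row of Table 1. For $H\subseteq C$ and $\mathcal T\subseteq\gamma(C)$ as in (6), they are

$$g_{H,\mathcal T}\le\frac{|\mathcal T|-1}{4}\,x(\delta(C)), \tag{13}$$

$$g_{H,\mathcal T}\le\frac{|\mathcal T|-1}{2}\,x(\delta(C\cup J)\setminus F). \tag{14}$$

Put $\sigma(C)=\frac12x(\delta(C))$ for (13) and $\sigma(C)=x(\delta(C\cup J)\setminus F)$ for (14). By (1), both take the form

$$x(\delta(H)\setminus\mathcal T)+\sum_{e\in\mathcal T}(\sigma(C)-x_e)\ge\sigma(C). \tag{15}$$

Replacing $\sigma(C)$ by 1 gives (6).

*Remark 3* Seven customers suffice for (13) to cut off a point that satisfies all of (1)–(7). Put $x_e=\frac12$ on the triangles $a_1a_2a_3$ and $b_1b_2b_3$. Put $x_e=1$ on $a_1b_1$, $a_2b_2$, $a_3c$, $cr$ and $rb_3$, and let all $y_{ii}=1$. This point satisfies (1)–(3) and (7). It also satisfies (4) and (5), because $x(F)\le1$.

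Take its midpoint with the solution that assigns every customer to $r$. These constraints still hold, and so do all inequalities (6), because every $x_e\le\frac12$. However, for $C=T$, $H=\{a_1,a_2,a_3\}$ and $\mathcal T=\{a_1b_1,a_2b_2,a_3c\}$, inequality (13) reads $\frac34\le\frac12$.

### 5.1 Choosing the set $C$

Let $(x^*,y^*)\ge0$ satisfy (1)–(3). For (13), let $J=\emptyset$ and $w=x^*/2$. For (14), fix a gate system with $|J|=2$, assume (5), and let $w$ be $x^*$ with the entries on $F$ set to zero.

In both cases $\sigma(C)=w(\delta(C\cup J))$. On cuts $\delta(S)$ with $S\subseteq T\setminus J$, the weights $w$ are a fixed positive multiple of $x^*$. For $c\in S\subseteq T\setminus J$ and any edge $e\in\gamma(T)$ at $c$, we have

$$x^*_e\le y^*_{cc}\le\min\{\sigma(S),\,w(\delta(S))\}. \tag{16}$$

The first inequality follows from (1) and (3) for the two ends of $e$. The second follows from (3) and, when $J\ne\emptyset$, from (5).

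For $X\subseteq\gamma(T\setminus J)$, let $\lambda(X)$ be the minimum of $\sigma(C)$ over the sets $C\subseteq T\setminus J$ with $X\subseteq\gamma(C)$. By submodularity there is a unique largest minimizer $C_X$, and one maximum flow computation finds it.

**Lemma 5** *Suppose that $(C,H,\mathcal T)$ violates (15). Then there are $X\subseteq\mathcal T$ and a handle $H'\subseteq C_X$ such that $1\le|X|\le2$, $x^*_e>0$ for all $e\in X$, $\mathcal T\subseteq\gamma(C_X)\cap\delta(H')$, and $(C_X,H',\mathcal T)$ violates (15).*

*Proof* Put $C'=C_{\mathcal T}$, $\sigma=\sigma(C')\le\sigma(C)$ and $H'=H\cap C'$. Then $\mathcal T\subseteq\delta(H')$. Submodularity gives

$$w(\delta(H'))+\sigma(H\cup C')\le w(\delta(H))+\sigma(C').$$

Since $C'$ is a minimizer, $x^*(\delta(H'))\le x^*(\delta(H))$. The slack of (15) is $x^*(\delta(H))-2x^*(\mathcal T)+(|\mathcal T|-1)\sigma(C)$, so $(C',H',\mathcal T)$ also violates (15).

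By (16), each term $\sigma-x^*_e$, $e\in\mathcal T$, is nonnegative, and their sum is less than $\sigma$. Hence every tooth has positive value, and any three teeth satisfy

$$x^*_{e_1}+x^*_{e_2}+x^*_{e_3}>2\sigma. \tag{17}$$

Choose a minimal nonempty $X\subseteq\mathcal T$ with $\lambda(X)=\sigma$. Suppose that it contains distinct teeth $e_1,e_2,e_3$, and put $S_h=C_{X\setminus\{e_h\}}\cup J$ for $h=1,2,3$. By minimality $w(\delta(S_h))<\sigma$, so $S_h$ misses an end of $e_h$. Define

$$Y_h=\Bigl(\bigcap_{l\ne h}S_l\Bigr)\setminus S_h,\qquad Z=S_1\cup S_2\cup S_3 .$$

The set $Y_h\subseteq T\setminus J$ contains an end of $e_h$, so $w(\delta(Y_h))\ge x^*_{e_h}$ by (16). The set $Z$ contains $J$ and both ends of every edge of $X$, so $w(\delta(Z))\ge\sigma$. Moreover,

$$\sum_hw(\delta(Y_h))+w(\delta(Z))\le\sum_hw(\delta(S_h)).$$

To see this, label each vertex by its membership vector in $S_1,S_2,S_3$. The sets $Y_1,Y_2,Y_3$ and $V\setminus Z$ are the four classes whose labels have even weight. An edge with equal labels is counted on neither side. Any other edge is counted on the left once for each end of even weight. It is counted on the right at least once, and at least twice if both ends have even weight.

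The right side is less than $3\sigma$, which contradicts (17). Hence $|X|\le2$. Finally, $C'$ is a minimizer for $X$, so $C'\subseteq C_X$ and $\sigma(C_X)=\sigma$. □

### 5.2 Choosing the handle and the teeth

We use the algorithm of Letchford, Reinelt and Theis [11], which speeds up that of Padberg and Rao [14]. Its input is a graph on $N$ vertices with nonnegative edge weights $\omega$ and $\omega'$. Using $O(N)$ maximum flows, it minimizes $\omega(\delta(H)\setminus\mathcal T)+\omega'(\mathcal T)$ over all $H$ and all $\mathcal T\subseteq\delta(H)$ of odd cardinality.

**Theorem 3** *Let $(x^*,y^*)\ge0$ be a rational point satisfying (1)–(3), and let $m$ be the number of edges with $x^*_e>0$. In polynomial time, using $O(m^2u)$ maximum flows, one can find a violated inequality (13) or establish that none exists. If the point also satisfies (5), the same holds for the inequalities (14) with $|J|=2$, using $O(m^2u^3)$ maximum flows.*

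*Proof* For (14), enumerate the $O(u^2)$ pairs $J$. Since $F\subseteq\delta(C\cup J)$ for every $C$, the best $F$ is one that maximizes $x^*(F)$. To find it, give each depot to the gate joined to it by the larger value. If one gate receives no depot, move the depot that causes the smallest loss.

By Lemma 5, it now suffices to examine $O(m^2)$ sets $C=C_X$. For each, put $\sigma=\sigma(C)$ and contract $V\setminus C$ to one vertex. Set $\omega=x^*$. Set $\omega'_e=\sigma-x^*_e$ inside $C$, which is nonnegative by (16), and $\omega'_e=\sigma$ on the other edges. Apply [11].

If the minimum is at least $\sigma$, no inequality with this $C$ is violated. Otherwise, taking the side of the cut without the contracted vertex, we obtain $H\subseteq C$ and an odd set $\mathcal T\subseteq\gamma(C)\cap\delta(H)$ that violate (15).

It remains to make the teeth disjoint. Every $c\in C$ has $x^*(\delta(c))\le2\sigma$ by (1) and (16). Three teeth at $c$ would therefore contribute at least $\sigma$ to the left side of (15), which is impossible. If exactly two teeth $e,e'$ meet at $c$, move $c$ to the other side of $\delta(H)$ and drop both teeth. The left side changes by at most

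$$\bigl(x^*(\delta(c))-x^*_e-x^*_{e'}\bigr)-\bigl(2\sigma-x^*_e-x^*_{e'}\bigr)\le0 .$$

Repeating this leaves a violated inequality with an odd number of disjoint teeth. A single tooth $e$ is impossible, because (3) and (16) give $x^*(\delta(H))\ge2x^*_e$. So at least three teeth remain. □

Every inequality returned induces a facet of $P$, by Proposition 2, Theorem 1 and Corollary 1.

## 6 Conclusion

Every nontrivial facet of the ring-star polytope on a subset of the customers gives a facet of the MDRSP polytope in closed form, for any number of depots. Those with a positive right-hand side in standard form can also be composed with any nontrivial MDRSP facet. The resulting classes contain the sub-tour elimination and 2-matching facets of [16]. They also contain the facets (13), which no lifting from the MDTSP polytope produces and which are separable in polynomial time over the sub-tour relaxation. We have not tested the new inequalities computationally. Our proofs use the freedom to open additional rings, so versions with capacities or a bound on the number of rings need a separate analysis.
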